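# Adapting to Unknown Geometry by Boosting with Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Aslam's *InfoBoost* when each round selects the decision stump having the largest mutual information with the label. This algorithm has no parameters, yet it adapts to every class of linear classifiers that is closed under shrinking and negating individual weights. This includes the unit ball of every unconditional norm. On data with a margin, its test error on $m$ examples is, up to logarithmic factors, at most $n/m$, where $n$ is the sample size at which the Rademacher complexity of the class falls to half the margin.

Our main theorem compares InfoBoost with *arbitrary* learners. Suppose that the instance space is closed under deleting features, and that random deletion makes the target's score fluctuate by at most a constant times the margin. Then InfoBoost needs only a polylogarithmic factor more examples than the best learner designed for the class needs at 99% of the margin. We also show that a selection rule which prefers a joint distribution with $\lambda$ times less mutual information can need $\Omega(\lambda/\gamma^2)$ rounds on data of Euclidean margin $\gamma$.

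## 1 Introduction

A boosting algorithm assembles an accurate classifier from weak hypotheses, and in every round it must decide which weak hypothesis is *best*. AdaBoost [12] decides by error. Aslam [2] proposed deciding by mutual information, and designed InfoBoost to exploit that choice. His evidence was a one-round comparison with AdaBoost and experiments, chiefly on text. Hatano and Warmuth [13] later proved that InfoBoost fits $k$-literal disjunctions in $O(k\log m)$ rounds, where AdaBoost can need $\Omega(k^2\log m)$.

In this paper, we ask how selection by mutual information compares with *any* method of learning, including one that is told the geometry of the problem. Margin guarantees are usually tied to one geometry: the Perceptron's to the Euclidean norm, and AdaBoost's to the $\ell_1$ norm. In each geometry, the optimal number of examples for error $\epsilon$ is of order $d/\epsilon$, where $d$ is the number of points that can be shattered with the given margin (see Ashlagi et al. [1]). For the $\ell_1$ geometry over a base class, da Cunha, Larsen and Zou [6] recently attained this bound by boosting, losing a constant factor in the margin.

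We show that InfoBoost on stumps adapts to every geometry in which weights may be individually shrunk or negated. We first bound its error by the Rademacher complexity of the class (Theorem 2). We then prove our main result (Theorem 3): on instance spaces closed under deleting features, it learns from
$$\tilde O\big((1+\tau^2/\gamma^2)\,d/\epsilon\big)$$
examples. Here $\gamma$ is the margin, $\tau$ bounds the fluctuation of the target's score under random deletion, and $d$ is measured at margin $0.99\gamma$. The hidden logarithms include that of the number of features. For $\tau=O(\gamma)$, one greedy algorithm is therefore nearly optimal for all these classes at once. We extend the bound to noisy data, and we show that selection rules far from mutual information fail to match even the Euclidean bound on the number of rounds.

The model for these results is Donoho's theorem [7] that thresholding is nearly minimax over all such classes in the Gaussian sequence model. That model has orthogonal features, whereas ours may be arbitrarily dependent. Theorem 2 is a boosting counterpart of coordinate-wise adaptive online learning [8, 14], whose connection with Rademacher complexity appears in [11]. Combining Theorem 2 with the entropy bound of Mendelson and Vershynin [18] would lose a constant factor in the margin, and would charge for the whole range of the class's scores in place of $\tau$. That range can exceed $\tau$ by the square root of the number of features. Theorem 3 requires a different argument.

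## 2 Motivation

Let $(x_1,y_1),\dots,(x_m,y_m)$ be training examples, with $m\ge2$, $x_i\in\mathbb R^N$ and $y_i\in\{-1,+1\}$. We write $x[j]$ for the $j$th coordinate of $x$, and $w\circ x$ for the coordinate-wise product. A *stump* predicts $+1$ if $x[j]>s$ and $-1$ otherwise; these two events are its *sides*. Logarithms are natural.

> Initialize $D_0(i)=1/m$. For $t=0,1,2,\dots$, until $H$ has no training error:
>
> 1. If $t=0$, let $h_t\equiv+1$. Otherwise, let $h_t$ be a stump maximizing the mutual information $I(Y;h_t)$ under $D_t$.
> 2. For $b=\pm1$, let $c_t(b)=\dfrac12\ln\dfrac{D_t(y=+1,\ h_t=b)}{D_t(y=-1,\ h_t=b)}$.
> 3. Let $H(x)=\operatorname{sign}\sum_{r\le t}c_r(h_r(x))$.
> 4. Let $D_{t+1}(i)=D_t(i)\exp(-y_ic_t(h_t(x_i)))/Z_t$, where $Z_t$ normalizes.
>
> **Figure 1:** InfoBoost [2] with the mutual information weak learner.

The algorithm appears in Figure 1. Its votes coincide with the domain-partitioning votes of Schapire and Singer [19]. A side of weight zero receives vote zero. A side carrying only one label receives an infinite vote, and the *first* infinite vote on an instance decides its prediction. Examples of positive weight on such a side are classified correctly from then on and get weight zero. If no weight remains, the algorithm has finished.

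The update equalizes the two labels on each side of $h_t$. Hence $D_1,D_2,\dots$ are *balanced*: each label has weight $1/2$. For a balanced $D$ and a side $B$, let $u_B=\mathbb E_D[y\mid B]$. Then
$$I(Y;h)=\sum_BD(B)\phi(u_B),\qquad Z=\sum_BD(B)\sqrt{1-u_B^2},$$
where $\phi(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)$. Comparing second derivatives gives $u^2/2\le\phi(u)\le1-\sqrt{1-u^2}$, and the last expression is at most $u^2$. For either side $B$ with $0<D(B)<1$, it follows that
$$\frac{\mathbb E_D[y1_B]^2}{2D(B)}\ \le\ I(Y;h)\ \le\ 1-Z\ \le\ \frac{\mathbb E_D[y1_B]^2}{D(B)(1-D(B))}.\tag{1}$$

To see why the denominator matters, suppose that each coordinate is a multiple of the indicator of a word. Suppose also that $\|x_i\|_2\le1$, $\|w\|_2\le1$ and $y_i\langle w,x_i\rangle\ge\gamma$. Then
$$\sum_j\mathbb E_D\big[y\,x[j]\big]^2\ \ge\ \gamma^2\ \ge\ \gamma^2\sum_j\mathbb E_D\big[x[j]^2\big].$$
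By (1), some word has information at least $\gamma^2/2$. InfoBoost thus progresses at the Perceptron's rate without ever computing a Euclidean norm.

We extend this observation to the following setting.

- A set $W\subseteq\mathbb R^N$ of weight vectors is *solid* if $s\circ w\in W$ whenever $w\in W$ and $s\in[-1,1]^N$. Examples are the balls of weighted $\ell_p$ norms, group norms and all other unconditional norms. Convexity is not required.
- An instance space $X\subseteq\mathbb R^N$ is *hereditary* if it is closed under setting coordinates to zero. Examples are the same balls, and the set of documents with at most $k$ words.
- A sample or distribution has *margin $\gamma>0$ and fluctuation $\tau$* for $W$ if there are $w\in W$ and $\beta\in\mathbb R$ such that, on (almost) every example,
$$y(\langle w,x\rangle+\beta)\ge\gamma\qquad\text{and}\qquad\|w\circ x\|_2\le\tau .$$

The quantity $\|w\circ x\|_2$ is the standard deviation of the score when each feature is independently deleted or doubled with equal probability. If $X$ and $W$ are dual unit balls of an unconditional norm, one may always take $\tau=1$. Under a balanced $D$ the bias $\beta$ cancels, so margin $\gamma$ implies
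$$\mathbb E_D[y\langle w,x\rangle]\ge\gamma.\tag{2}$$

Finally, the *shattering dimension* $d(\gamma,\tau)$ is the largest number of points of $X$ on which every labeling has margin $\gamma$ and fluctuation $\tau$ for $W$, with $\beta=0$. If $d(\gamma,\tau)\ge2$, then every learner for such distributions needs $\Omega(d(\gamma,\tau)/\epsilon)$ examples to reach error $\epsilon\le1/8$ with probability $0.99$ [9]. This holds even if the learner knows $X$, $W$, $\gamma$ and $\tau$, and it is our benchmark.

## 3 InfoBoost in an Unknown Geometry

### 3.1 Analysis

We first reduce the analysis to a single round. The training error is at most $\prod_tZ_t$ [2, Theorem 1]. This remains true with infinite votes, since the examples they remove are classified correctly. We have $Z_0\le1$. If every later round has information at least $\iota$, then by (1) the training error after $T$ further rounds is at most $e^{-\iota T}$.

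The hypothesis $H$ is a linear threshold function of $T$ stumps, because infinite votes can be replaced by sufficiently large, rapidly decreasing finite ones. Such functions induce at most $\Pi=(N(2m+1))^T(2m+1)^{T+1}$ labelings of $2m$ points. By the relative Vapnik–Chervonenkis inequality [5, Section 5.1], with probability $1-\delta$ each of them has test error at most twice its training error plus $O(\ln(\Pi/\delta)/m)$. A union bound over $T$ gives the following.

**Theorem 1** *If every round $t\ge1$ has information at least $\iota>0$, then InfoBoost halts by round $1+(\ln m)/\iota$. With probability $1-\delta$ over an i.i.d. sample, if it halts at round $T$, its test error is*
$$O\left(\frac{(T+1)\ln(Nm)+\ln(1/\delta)}m\right).\tag{3}$$

Next, we determine what follows when no stump is very informative. Fix a balanced $D$, and let $\iota$ be the largest information of a stump. Suppose that $\iota\le1/4$, and define
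$$\psi(p)=\min\{p,\,2\sqrt{\iota p}\},\qquad\kappa=\int_0^1\psi'(p)^2\,dp=\iota\Big(4+\ln\frac1{4\iota}\Big),$$
with $\kappa=0$ if $\iota=0$. Write $x[j]=\int_0^\infty(1_{x[j]>s}-1_{x[j]<-s})\,ds$. Both events are sides of stumps on the sample. By (1), every side satisfies $|\mathbb E_D[y1_B]|\le\min\{D(B),\sqrt{2\iota D(B)}\}$. Therefore
$$\big|\mathbb E_D[y\,x[j]]\big|\le\int_0^\infty\psi\big(D(|x[j]|>s)\big)\,ds.$$

Arrange the examples of positive weight as consecutive subintervals of $[0,1]$, of lengths $D(i)$, in decreasing order of $|x_i[j]|$. Let $g_j(i)$ be the average of $\psi'$ over the interval of example $i$. The examples with $|x[j]|>s$ occupy an initial segment, so the last integral equals $\mathbb E_D[|x[j]|\,g_j]$. Using Jensen's inequality for the second bound below, we obtain, for every $w$ satisfying (2),
$$0\le g_j\le1,\qquad\mathbb E_D[g_j^2]\le\kappa,\qquad\gamma\le\mathbb E_D\sum_j|w[j]\,x[j]|\,g_j.\tag{4}$$

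We will use (4) to bound $\kappa$ from below. Now $\kappa$ is strictly increasing in $\iota$, and for $K\ge1$ it is at most $1/K$ at $\iota=1/(4K\ln(eK))$. Thus
$$\kappa\ge\frac1K\quad\Longrightarrow\quad\iota\ge\frac1{4K\ln(eK)}.\tag{5}$$
This conclusion is automatic when $\iota>1/4$, so we assume $\iota\le1/4$ in what follows. A logarithmic loss of this kind is familiar from one-bit quantization [4].

### 3.2 Matching the Rademacher Bound

Let $W$ be solid. For independent uniform signs $\sigma_k$, let
$$R_n=\sup_{z_1,\dots,z_n\in X}\mathbb E_\sigma\sup_{w\in W}\frac1n\sum_k\sigma_k\langle w,z_k\rangle .$$
Suppose that $w\in W$ satisfies (2). Draw $n$ examples independently from $D$, with instances $z_k$, and let $g_{jk}$ be the value of $g_j$ on the $k$th. By Cauchy–Schwarz and $g_{jk}\le1$,
$$\Big(\sum_kz_k[j]^2\Big)^{1/2}\ge\sum_k\frac{|z_k[j]|\,g_{jk}}{\big(1+\sum_{l\ne k}g_{jl}^2\big)^{1/2}}.$$
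Each numerator is independent of its denominator. By Jensen's inequality, the right side has expectation at least $n\,\mathbb E_D[|x[j]|g_j]/\sqrt{1+n\kappa}$.

Solidity lets us choose the sign of each coordinate of $w$ after seeing $\sigma$. Khintchine's inequality, $\mathbb E|\sum_k\sigma_ka_k|\ge\|a\|_2/\sqrt2$ [20], and (4) then give
$$R_n\ge\frac1{n\sqrt2}\sum_j|w[j]|\;\mathbb E\Big(\sum_kz_k[j]^2\Big)^{1/2}\ge\frac\gamma{\sqrt{2(1+n\kappa)}}.$$
If $R_n\le\gamma/2$, then $\kappa\ge1/n$, and (5) applies.

**Theorem 2** *Let $W$ be solid, let $X$ be arbitrary, and suppose that $R_n\le\gamma/2$. On every sample from $X$ with margin $\gamma$ for $W$, every balanced distribution admits a stump with information at least $1/(4n\ln(en))$. Hence InfoBoost halts by round $T=1+4n\ln(en)\ln m$, and (3) applies.*

For example, let $X$ and $W$ be dual $\ell_p$ and $\ell_{p/(p-1)}$ unit balls. One may take $n=\lceil4(p-1)/\gamma^2\rceil$ for $2\le p<\infty$, and $n=\lceil(2/\gamma)^{p/(p-1)}\rceil$ for $1<p\le2$.

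More generally, fix an infinite-dimensional sequence space with an unconditional norm, and let $p$ be the supremum of its Rademacher types. The Maurey–Pisier theorem [16] states that the space contains almost isometric copies of $\ell_p^k$ for all $k$. If $p=1$, its shattering dimension is infinite at every margin below one. Otherwise, that dimension is $\Omega(\gamma^{-p/(p-1)})$ (see also [17]), while the definition of type allows $n=\gamma^{-p/(p-1)-o(1)}$. So as $\gamma\to0$, the quantity $n$ in Theorem 2 grows with no larger an exponent than the shattering dimension.

For a given class at a given margin, however, $n$ can greatly exceed the shattering dimension. We turn to that comparison next.

### 3.3 Decomposing the Examples

We first determine the structure of vectors that cannot be shattered. For a finite set $S\subset\mathbb R^N$, let
$$G_S=\{(\langle u,s\rangle)_{u\in S}:\ s\in[-1,1]^N\}.$$
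Call $S$ *free* if $G_S$ contains the cube $[-1,1]^S$. For a nonnegative vector $q$, write $\|b\|_q^2=\sum_jb[j]^2/q_j$, where $0/0=0$.

Let $V\subset\mathbb R^N$ be finite and hereditary, with no free subset of more than $d$ elements. We will split every $v\in V$ into a part of bounded $\ell_1$ norm and a part controlled by $\|\cdot\|_q$, for a single $q$ of total weight at most $2d$. We use Lewis's change of density [15], volume estimates of the kind in Ball [3], and a continuous form of Sauer's lemma in the spirit of Vershynin [21].

**A measure of volume.** Let $S\subseteq V$ be linearly independent, with $|S|=n$, and let $A_j=(u[j])_{u\in S}$. Define
$$\Lambda(S)=\min_U\Big\{\sum_j\|UA_j\|_2-\ln|\det U|\Big\}-n,\qquad\Lambda(\emptyset)=0,$$
where $U$ ranges over invertible $n\times n$ matrices. The $A_j$ span $\mathbb R^n$, so the sum is a norm of $U$ and the minimum is attained.

At a minimizer, write $UA_j=q_j\theta_j$ with $q_j>0$ and $\|\theta_j\|_2=1$. If $A_j=0$, set $q_j=0$ and $\theta_j=0$. Differentiating along $(\mathrm{Id}+tM)U$ for every matrix $M$, and then taking a trace, gives
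$$\sum_jq_j\theta_j\theta_j^{\mathsf T}=\mathrm{Id},\qquad\sum_jq_j=n,\qquad\Lambda(S)=-\ln|\det U|.\tag{6}$$

The set $UG_S$ is the sum of the segments $[-q_j\theta_j,q_j\theta_j]$. Its volume is
$$2^n\sum_{|J|=n}|\det(\theta_j)_{j\in J}|\prod_{j\in J}q_j .$$
Each determinant has absolute value at most one. Replacing it by its square and applying the Cauchy–Binet formula to (6) shows that the volume is at least $2^n$. By (6) and Cauchy–Schwarz, $UG_S$ also lies in the ball of radius $\sqrt n$, whose volume is at most $(2\pi e)^{n/2}\le5^n$. Thus
$$2^ne^{\Lambda(S)}\le\operatorname{vol}G_S\le5^ne^{\Lambda(S)},\tag{7}$$
where $\operatorname{vol}G_\emptyset=1$.

From now on, let $S$ maximize $\Lambda(S)-|S|\ln10$ among the linearly independent subsets of $V$. Let $E$ be its span, and let $n,U,q,\theta_j$ be as above.

**The set $S$ is small.** For a compact convex set $G$ and a coordinate unit vector $\mathbf e$, measuring the chords parallel to $\mathbf e$ gives
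$$\operatorname{vol}G\le2\operatorname{vol}(\text{projection of }G\text{ along }\mathbf e)+\operatorname{vol}\{z:z+\mathbf e\in G,\ z-\mathbf e\in G\}.$$
Apply this to $G_S$, one coordinate after another. We obtain one term for each set $S'\subseteq S$ of coordinates that were not projected away. That term is $2^{n-|S'|}$ times the volume of a set $G'$ with $G'+[-1,1]^{S'}\subseteq G_{S'}$.

If $G'$ is nonempty, then $S'$ is free, since $G_{S'}$ is convex and symmetric. Consequently,
$$\operatorname{vol}G_S\le\sum_{S'\subseteq S,\ |S'|\le d}2^{n-|S'|}\operatorname{vol}G_{S'}.$$
Maximality gives $e^{\Lambda(S')}\le10^{|S'|-n}e^{\Lambda(S)}$. Substituting this and (7), we find that
$$1\le\sum_{S'\subseteq S,\ |S'|\le d}25^{|S'|}\,10^{-n}.$$
If $n>2d$, each of these at most $2^n$ terms is smaller than $2^{-n}$. Therefore $n\le2d$.

**Every vector is close to $E$.** We claim that each $u\in V$ can be written as
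$$u=\ell+a+b,\qquad\ell\in E,\quad\|a\|_1\le40,\quad\|b\|_q\le40.\tag{8}$$
This is trivial for $u\in E$. Otherwise, take a minimizer for $S\cup\{u\}$. After left multiplication by an orthogonal matrix, its last column is $(0,\dots,0,\mu)^{\mathsf T}$ with $\mu>0$. Write its upper left block as $MU$. It then sends $(A_j,u[j])$ to $(q_jM\theta_j,f[j])$, where $f=\mu(u-\ell)$ for some $\ell\in E$.

Put $r_j=\|M\theta_j\|_2$ if $q_j>0$, and $r_j=1$ otherwise. By (6), and concavity of the logarithm in an eigenbasis of $M^{\mathsf T}M$,
$$\ln|\det M|=\frac12\sum_jq_j\,\theta_j^{\mathsf T}\ln(M^{\mathsf T}M)\,\theta_j\le\sum_jq_j\ln r_j.$$
Maximality of $S$ now gives
$$\ln10\ge\Lambda(S\cup\{u\})-\Lambda(S)\ge\sum_j\Big[\sqrt{q_j^2r_j^2+f[j]^2}-q_j-q_j\ln r_j\Big]-\ln\mu-1.\tag{9}$$

For $0\le t\le1/2$, the square root is at least $q_jr_j\sqrt{1-t^2}+t|f[j]|$. Since $z-1\ge\ln z$, the bracket is at least
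$$t|f[j]|+\tfrac12q_j\ln(1-t^2)\ \ge\ t|f[j]|-q_jt^2.$$
If $|f[j]|\ge q_j$, take $t=1/2$ to obtain at least $|f[j]|/4$. Otherwise, take $t=|f[j]|/(2q_j)$ to obtain $f[j]^2/(4q_j)$.

Let $a$ and $b$ be the restrictions of $u-\ell$ to these two kinds of coordinates, and let $\Delta=\mu\|a\|_1+\mu^2\|b\|_q^2$. Then (9) gives $1/\mu\le10e^{1-\Delta/4}$. Hence
$$\|a\|_1\le10\Delta e^{1-\Delta/4}\le40,\qquad\|b\|_q\le10\sqrt\Delta\,e^{1-\Delta/4}\le40,$$
which proves (8).

**Removing the subspace.** The component $\ell$ may be very large, and heredity lets us dispense with it. Given $v\in V$, a random choice of signs shows that some $\sigma\in\{\pm1\}^N$ satisfies
$$\Big\|\sum_j\sigma_jv[j]\theta_j\Big\|_2\le\|v\|_2 .$$
The vector $\sigma\circ v$ is the difference of two restrictions of $v$, and both lie in $V$. By (8), we may write $\sigma\circ v=\ell+a+b$ with $\ell\in E$, $\|a\|_1\le80$ and $\|b\|_q\le80$.

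Since $\ell\in E$, we have $\ell[j]=q_j\langle\theta_j,z\rangle$ for some $z$. Equation (6) gives $\|\ell\|_q=\|z\|_2$ and $z=\sum_j\ell[j]\theta_j$. With Cauchy–Schwarz, it also gives $\|\sum_jb[j]\theta_j\|_2\le\|b\|_q$. Therefore
$$\|\ell\|_q=\Big\|\sum_j\big(\sigma_jv[j]-a[j]-b[j]\big)\theta_j\Big\|_2\le\|v\|_2+160.$$
Coordinate-wise, $|v|\le|a|+|\ell+b|$. Decreasing the two terms until equality holds, we have the following.

**Lemma 1** *Let $V\subset\mathbb R^N$ be finite and hereditary, with no free subset of more than $d$ elements. There is a nonnegative $q$ with $\sum_jq_j\le2d$ such that every $v\in V$ satisfies $|v|=a+b$ for nonnegative vectors with $\|a\|_1\le80$ and $\|b\|_q\le\|v\|_2+240$.*

### 3.4 Matching the Shattering Dimension

Let $W$ be solid and $X$ hereditary. Suppose that $w\in W$ satisfies (2) and that $\|w\circ x_i\|_2\le\tau$ for every $i$. Fix $0<\eta\le1/2$, and put
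$$\gamma'=(1-\eta)\gamma,\qquad d=\max\{1,d(\gamma',\tau)\},\qquad v_i=w\circ x_i/\gamma'.$$

Let $V$ consist of all restrictions of the $v_i$ to subsets of the coordinates. Each member of $V$ is $w\circ x'/\gamma'$ for some $x'\in X$. For $s\in[-1,1]^N$, the vector $s\circ w$ lies in $W$ and has fluctuation at most $\tau$ on these instances. So a free subset of $V$ yields equally many points shattered with margin $\gamma'$ and fluctuation $\tau$. Lemma 1 therefore applies and gives
$$|v_i|=a_i+b_i,\qquad\|a_i\|_1\le80,\qquad\|b_i\|_q\le\tau/\gamma'+240.$$

To lose only a fraction $\eta$ of the margin, we must reduce the constant $80$ to nearly one. We use a disjointification argument of Rosenthal's type (see [10]). Write $a(J)=\sum_{j\in J}a[j]$, let $L=480/\eta$, and start with the vector $Q=0$. As long as some example $i$ has
$$a_i(J)>1+\eta/3,\qquad\text{where }J=\{j:a_i[j]>LQ_j\},$$
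record the pair $(i,J)$ and add $a_i$ to $Q$.

Suppose that $k=2d+2$ pairs $(i_t,J_t)$ are recorded. Just before step $t$, we have $Q(J_t)\le80/L$. Therefore
$$\sum_{r<t\le k}a_{i_r}(J_t)\le80k/L=k\eta/6.$$
Remove from each $J_r$ all the later sets $J_t$ with $t\le k$. The remaining sets are disjoint, and at least $k/2=d+1$ of them have lost at most $\eta/3$ of their $a_{i_r}$-mass. Restricting the corresponding $v_{i_r}$ to these sets gives $d+1$ members of $V$ with disjoint supports and $\ell_1$ norms at least one. They form a free set, a contradiction.

The process thus stops within $2d+1$ steps, with $\sum_jQ_j\le240d$. At that point, every $a_i$ has mass at most $1+\eta/3$ on the coordinates where $a_i[j]>LQ_j$. Its restriction to the other coordinates has squared $\|\cdot\|_Q$-norm at most $80L$.

We have split each $|v_i|$ into three parts. Substitute them into (4), using $g_j\le1$ on the first part and Cauchy–Schwarz on the other two:
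$$1+\eta\ \le\ \frac\gamma{\gamma'}\ \le\ 1+\frac\eta3+\sqrt{80L}\,\sqrt{240d\kappa}+\Big(\frac\tau{\gamma'}+240\Big)\sqrt{2d\kappa}.$$
It follows that $1/\kappa=O\big(d\,\eta^{-2}(\tau^2/\gamma^2+1/\eta)\big)$. With (5) and Theorem 1, this proves our main result.

**Theorem 3** *There is an absolute constant $C\ge1$ with the following property. Let $W$ be solid, let $X$ be hereditary, let $0<\eta\le1/2$, and set*
$$K=\frac C{\eta^2}\Big(\frac{\tau^2}{\gamma^2}+\frac1\eta\Big)\max\{1,\,d((1-\eta)\gamma,\tau)\}.$$

*(a) Let $D$ be a balanced distribution on a sample from $X$. If some $w\in W$ satisfies (2) and $\|w\circ x_i\|_2\le\tau$ for all $i$, then some stump has information at least $1/(4K\ln(eK))$.*

*(b) On $m$ i.i.d. examples from any distribution on $X\times\{\pm1\}$ with margin $\gamma$ and fluctuation $\tau$ for $W$, InfoBoost halts in $O(K\ln(eK)\ln m)$ rounds. With probability $1-\delta$, its test error is*
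$$O\left(\frac{K\ln(eK)\,\ln m\,\ln(Nm)+\ln(1/\delta)}m\right).$$

For $\tau=O(\gamma)$ and $\eta=0.01$, InfoBoost therefore reaches error $\epsilon$ with $\tilde O(d/\epsilon)$ examples, where $d=d(0.99\gamma,\tau)\ge2$. Every learner needs $\Omega(d/\epsilon)$ examples at margin $0.99\gamma$ and the same fluctuation.

InfoBoost is given none of $X,W,\gamma,\tau,\eta$, and a round takes $O(Nm)$ operations after the features have been sorted. Its run is also unchanged by strictly increasing transformations of the individual features. The hypotheses of Theorems 2 and 3 need only hold after some such transformation.

### 3.5 Noisy Data

To handle violations of the margin, let the weak learner also consider the $m$ *singleton* hypotheses, each of which predicts $+1$ on one training index only. Choosing a singleton removes that example. When the final hypothesis is applied to an instance, every singleton is taken to predict $-1$.

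Let $w\in W$ have $\|w\circ x_i\|_2\le\tau$ for all $i$, and let $\beta\in\mathbb R$. Their total hinge loss is
$$\Xi=\sum_i\max\{0,\ 1-y_i(\langle w,x_i\rangle+\beta)/\gamma\}.$$
If the best stump or singleton has information $\iota$ under a balanced $D$, then (1) gives $D(i)\le2\iota$ for every $i$. Hence $\mathbb E_D[y\langle w,x\rangle]\ge\gamma(1-2\iota\Xi)$.

Either $\iota\Xi\ge\eta/4$, or Theorem 3(a) applies with margin $(1-\eta/2)\gamma$ and parameter $\eta/2$. Since $(1-\eta/2)^2\ge1-\eta$, this increases $K$ by at most a constant factor. After $T$ rounds at most $T$ examples have been singled out, so the generalization argument of Section 3.1 still gives (3).

**Theorem 4** *Let $W,X,\eta,K$ be as in Theorem 3. For every sample from $X$, and every $w,\beta$ as above, InfoBoost with singletons halts in*
$$T=O\big((K\ln(eK)+\Xi/\eta)\ln m\big)$$
*rounds. For an i.i.d. sample from any distribution on $X\times\{\pm1\}$, its test error satisfies (3) with probability $1-\delta$.*

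For fixed $\eta$, the test error is thus at most $K/m$ plus the average hinge loss, up to logarithmic factors on both terms.

### 3.6 Comparison to AdaBoost and Other Criteria

By (1), the round and error bounds above also hold if we select the stump minimizing $Z$, which is Aslam's *Opt* weak learner. This agrees with his observation that the two learners performed almost identically. We now show how little freedom there is beyond this.

Let $\Phi$ be any real function of the joint distribution of label and prediction, and suppose that InfoBoost selects a stump maximizing $\Phi$. Let $P$ and $P'$ be balanced joint distributions with rational entries and positive mutual informations $I(P)$ and $I(P')$. Suppose that $\Phi(P')>\Phi(P)$.

Under $P$, let $p_y$ be the probability of predicting $+1$ given the label $y$, and let $p=(p_{+1}+p_{-1})/2$. Choose $k$ so that both $kp_y$ are integers. Generate an example as follows.

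1. Choose $y$ uniformly.
2. Choose $k$ bits $z_j$ uniformly, subject to exactly $kp_y$ of them being one. These give the features $x[j]=(z_j-p)/\sqrt{4kp(1-p)}$.
3. Append more than $1/(8I(P'))$ two-valued *decoy* features, each of whose nonconstant stumps has joint distribution $P'$ with the label. Given $y$, the decoys are independent of each other and of the bits.

The first $k$ features have squared norm at most $1/2$, since the two possible values of that squared norm average to $1/4$. Scale the decoys so that $\|x\|_2\le1$. All probabilities are rational, so this distribution is uniform on a finite sample with repetitions.

Let $w$ have entries $\operatorname{sign}(p_{+1}-p_{-1})/\sqrt k$ on the first $k$ features and zero elsewhere. Its margin $\gamma$ satisfies
$$\gamma^2=\frac{(p_{+1}-p_{-1})^2}{16p(1-p)}\ge\frac{I(P)}4,$$
by (1). Its fluctuation is at most $1/\sqrt k$, which is at most $\gamma$ for large $k$.

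While only decoys or constants have been selected, the weights depend only on the label and the selected decoys. Every other feature keeps its joint distribution with the label. As long as an unused decoy remains, $\Phi$ therefore selects none of the first $k$ features.

After $T\le1/(8I(P'))$ rounds, $H$ depends on at most $T$ decoys. Conditional independence gives $I(Y;H)\le TI(P')\le1/8$ under the uniform distribution on the sample. Since $\phi(u)\ge u^2/2$, we also have $I(Y;H)\ge\frac12\mathbb E[yH]^2$. Hence the training error is at least $1/4$.

**Theorem 5** *Let $P,P'$ be as above, with $\Phi(P')>\Phi(P)$ and $I(P)=\lambda I(P')$. There are a $\gamma>0$ and a sample in the Euclidean unit ball, with margin $\gamma$ and fluctuation $\gamma$ for the Euclidean unit ball of weights, on which InfoBoost with criterion $\Phi$ has training error at least $1/4$ at every round $T\le\lambda/(32\gamma^2)$.*

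On the same sample, mutual information reaches error below $1/4$ in $O(\gamma^{-2}\ln(e/\gamma))$ rounds, by Theorem 2.

For selection by error, let $P$ have $(p_{-1},p_{+1})=(0,2\alpha)$, and let $P'$ have the corresponding probabilities $(\frac12-2\alpha,\frac12+2\alpha)$, for a small rational $\alpha$. Then $\gamma^2=\Theta(\alpha)$ and $\lambda=\Theta(1/\alpha)$, so $\Omega(\gamma^{-4})$ rounds are needed. These decoys are symmetric, so AdaBoost performs exactly the same updates and needs as many rounds.

## 4 Examples

We give three examples showing which terms in Theorem 3 are necessary.

### 4.1 The Fluctuation

Divide $N=rk$ coordinates into $r$ blocks of odd size $k$. Let $X=\{-1,0,1\}^N$ and $W=[-1,1]^N$. Take all instances that are $\pm1$ on one block and zero elsewhere, and whose coordinates sum to $\pm1$. Label each by that sum. The all-ones vector gives $\gamma=1$ and $\tau^2=k$, and the shattering dimension is at most $N$ at every margin.

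Under the uniform distribution, each nonconstant stump has a side $B$ with $D(B)=1/(2r)$ and $|\mathbb E_D[y1_B]|=1/(2rk)$. By (1), its information is at most $1/(rk^2)=\gamma^2/(N\tau^2)$. For fixed $\eta$, Theorem 3(a) is therefore tight up to its logarithm, including the factor $\tau^2/\gamma^2$.

### 4.2 The Loss in the Margin

Index the coordinates by pairs from $\{1,\dots,r\}$, where $r\ge3$. Let $z_i$ equal $1/(r-1)$ on the pairs containing $i$, and zero elsewhere. Take the examples $(z_i,+1)$ and $(-z_i,-1)$. Let $X$ consist of their restrictions, and let $W=[-1,1]^N$. The sample has margin one and fluctuation one.

With zero bias, an instance can have margin one only if none of its nonzero coordinates was deleted, and its label then determines $w$ on its support. Any two such supports intersect, so $d(1,1)=1$. Yet under the uniform distribution, every nonconstant stump has a side of weight $1/r$, and hence information at most $1/(r-1)$. So no bound in terms of $d(\gamma,\tau)$ and $\tau/\gamma$ alone can replace Theorem 3(a).

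### 4.3 The Number of Features

Divide $N=k2^r$ coordinates into $k$ equal blocks, and let $X=\{-1,0,1\}^N$. For a set $J$ containing one coordinate from each block, let $W_J$ consist of the vectors in $[-1,1]^N$ supported on $J$. Each $W_J$ is solid and has shattering dimension at most $k$.

On each block, choose $r$ instances with entries $\pm1$ on that block and zero elsewhere, so that the block's coordinates display all $2^r$ sign patterns. Every labeling of these $kr$ instances has margin one and fluctuation one for some $W_J$. A learner that does not know $J$ therefore needs $\Omega(k\log(N/k)/\epsilon)$ examples [9]. A logarithmic dependence on $N$ is unavoidable for any learner that is not told the geometry.

## 5 Conclusions

We have shown that boosting stumps by mutual information adapts to every solid class of linear classifiers. On hereditary instance spaces with fluctuation comparable to the margin, knowing the class in advance is worth at most logarithmic factors in the number of examples and a small fraction of the margin. A criterion that departs substantially from mutual information pays for it in rounds, already in the Euclidean case. This gives a precise justification for the selection rule that Aslam advocated.

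Two questions remain. We do not know how many of the logarithmic factors in Theorem 3(b) are needed beyond the one in Section 4.3. And although the factor $\tau^2/\gamma^2$ is necessary in the information guarantee for stumps, we have not determined how far another efficient learner could reduce it.

## References

[1] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[2] J. A. Aslam. Improving algorithms for boosting. In *COLT*, 2000.

[3] K. Ball. Shadows of convex bodies. *Transactions of the AMS*, 327, 1991.

[4] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Transactions on Information Theory*, 67, 2021.

[5] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[6] A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

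[7] D. L. Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. *Applied and Computational Harmonic Analysis*, 1, 1993.

[8] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

[9] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

[10] T. Figiel, W. B. Johnson, and G. Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$. arXiv:math/9201202, 1992.

[11] D. J. Foster, A. Rakhlin, and K. Sridharan. ZigZag: a new approach to adaptive online learning. In *COLT*, 2017.

[12] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

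[13] K. Hatano and M. K. Warmuth. Boosting versus covering. In *NIPS*, 2003.

[14] M. Kempka, W. Kotłowski, and M. K. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. In *ICML*, 2019.

[15] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

[16] B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58, 1976.

[17] S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Annals of Probability*, 32, 2004.

[18] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152, 2003.

[19] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37, 1999.

[20] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

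[21] R. Vershynin. Integer cells in convex sets. *Advances in Mathematics*, 197, 2005.
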